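# Optimal Network-Average Regret for Decentralized Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO) with $n$ learners, spectral gap $\rho$ and horizon $T$, Wan et al. (2024) proved that some learner can be forced to suffer regret $\Omega(n\rho^{-1/4}\sqrt T)$ for convex losses and $\Omega(n\rho^{-1/2}\log T)$ for strongly convex losses. We determine how far these rates can be improved for the average of the learners' regrets, each still measured on the global loss. In dimension $d$ and on a network of diameter $D=O(\rho^{-1/2}\log n)$, a deterministic algorithm that gossips loss functions achieves average regret $O(n\sqrt T+nD\sqrt d\log T)$ and $O(n\log T+nD\log(1+d))$, respectively. The network therefore disappears from the leading term, even against an adaptive adversary. A variant also keeps every individual regret nearly optimal. If learners observe and gossip only gradients of $H$-smooth losses, the bounds acquire the terms $n(HD^2T)^{1/3}$ and $nD\log(1+H)$. Finally, we prove that all these terms are necessary on cycles, paths and grids, until they reach the worst-learner rates. The bounds match up to constants for strongly convex losses, and up to a logarithm in one term for convex losses.

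## 1 Introduction

In D-OCO, $n$ learners occupy the nodes of a connected graph. In round $t$, learner $i$ plays a point $x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$. The adversary then hands it a convex loss $f_{t,i}$, and the learner communicates once with its neighbors. Every decision is charged the global loss $f_t=\sum_j f_{t,j}$, so the regret of learner $i$ is

$$R_{T,i}=\sum_{t=1}^T f_t(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

Wan et al. (2024) settled the order of $\max_iR_{T,i}$ up to logarithms in $n$. Their algorithm AD-FTGL achieves $\tilde O(n\rho^{-1/4}\sqrt T)$ for convex losses and $\tilde O(n\rho^{-1/2}\log T)$ for strongly convex losses, and their lower bounds on the cycle nearly match. Thus the network multiplies the centralized regret. They also note that the offline lower bound of Scaman et al. (2019) gives only an additive network term, of the form $n\sqrt T+n\rho^{-1/2}$.

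Their hard instance repeats a loss for many rounds at nodes far from learner 1. This hurts learner 1, but the learners who see the loss can profit from the repetition. The argument therefore leaves open what the network as a whole must pay. That cost is the *average regret*

$$\bar R_T=\frac1n\sum_{i=1}^nR_{T,i}.$$

Unlike the sum of local regrets, $\bar R_T$ evaluates every decision on every learner's loss.

We show that the multiplicative price can be avoided for $\bar R_T$, and we identify what replaces it. Table 1 gives the rates.

**Table 1.** Minimax regret divided by $n$ on the cycle, where $D\asymp\rho^{-1/2}$ and $T\ge 2D$. The Lipschitz constant, radius and strong convexity modulus are constants. The upper bound for the term $D\sqrt d$ has an extra factor $\log T$.

| Criterion | Convex | Strongly convex |
|---|---|---|
| Worst learner (Wan et al., 2024; up to $\log n$) | $\sqrt{DT}$ | $D\log(T/D)$ |
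| Average, full feedback (this paper) | $\min\{\sqrt{DT},\ \sqrt T+D\sqrt d\}$ | $\log T+D\log(1+\min\{T/D,\ d\})$ |
| Average, gradients of $H$-smooth losses (this paper) | $\min\{\sqrt{DT},\ \sqrt T+D\sqrt d+(HD^2T)^{1/3}\}$ | $\log T+D\log(1+\min\{T/D,\ d+H\})$ |

These results have four consequences.

- With full feedback, the centralized rate $n\sqrt T$ is reached after about $dD^2$ rounds, and this transient is necessary.
- The improvement is compatible with nearly optimal regret for every learner. On the cycle, one algorithm achieves both the new average bounds and the individual bounds of AD-FTGL.
- Gradient feedback is weaker than full feedback. Without a smoothness bound, it leaves the multiplicative price in place even when $d=1$.
- With full feedback and $C$ communication rounds on a fixed schedule, the convex average regret is $O(n\sqrt T+nD\sqrt d\,(T/C)\log T)$. The worst-learner lower bound decays only as $C^{-1/2}$.

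## 2 Related Work

We review the two regret criteria in turn.

### 2.1 Regret of the Worst Learner

Yan et al. (2013) and Hosseini et al. (2013) combined standard gossip with gradient descent and dual averaging. Wan et al. (2022) proved lower bounds under a communication budget. Wan et al. (2024) obtained the nearly optimal dependence on $\rho$ through accelerated gossip and blocking. Subsequent work treats compressed messages (Yang et al., 2026) and delayed feedback (Qiu et al., 2026). Every worst-learner upper bound applies to $\bar R_T$, but a worst-learner lower bound need not.

### 2.2 Average Regret and Network Independence

Average regret is used, for example, by Shahrampour and Jadbabaie (2018), in a dynamic form, and by Yi et al. (2023). Their leading terms depend on the network.

For smooth stochastic optimization, it is well known that the network can be confined to lower-order terms (Lian et al., 2017; Koloskova et al., 2020; Pu et al., 2020). The reason is that disagreement has only a quadratic cost, which is also the source of our $T^{1/3}$ term. This argument does not cover kinks in the losses or the effect of constraints on an adversarial sequence. We know of no earlier network-independent leading term for general constrained D-OCO, and of no matching lower bounds for $\bar R_T$.

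**Discussions.** Several of our tools are borrowed.

- Continuous exponential weights and its volume argument appear in Hazan et al. (2007).
- Agarwal et al. (2023), building on Gopi et al. (2022), used strongly log-concave Gibbs measures to obtain regret $\sqrt T+\sqrt d\,T/S$, up to logarithms, with $S$ switches against an oblivious adversary. This is the closest technique to ours. Their coupling of successive samples is replaced here by a deterministic correction shared among the learners.
- Interleaving copies to handle delay is due to Weinberger and Ordentlich (2002).
- Section 4.3 uses the asymmetric aggregation of Even-Dar et al. (2008) and Sani et al. (2014).
- One of our lower bounds centers its quadratics at the current leader, following Abernethy et al. (2008).

## 3 Preliminaries

We write $a\lesssim b$ when $a$ is at most an absolute constant times $b$, and put $\bar f_t=f_t/n$. The first three assumptions are those of Wan et al. (2024).

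**Assumption 1.** The gossip matrix $P$ is known, symmetric, doubly stochastic, positive semidefinite and supported on the graph. Its gap $\rho=1-\sigma_2(P)$ is positive.

**Assumption 2.** The set $\mathcal K$ is compact and convex, contains $0$, and lies in the Euclidean ball of radius $R$ about $0$.

**Assumption 3.** Each $f_{t,i}$ is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$.

Under *full feedback*, learner $i$ observes the function $f_{t,i}$. Under *gradient feedback*, it observes only $\nabla f_{t,i}(x_i(t))$, and we add one assumption.

**Assumption 4** (gradient feedback only). On $\mathcal K$, the map $\nabla f_{t,i}$ is $H$-Lipschitz and has norm at most $G$.

Under full feedback no smoothness is assumed, and **we set $H=0$ in all formulas**.

We discard edges with $P_{ij}=0$ and let $D$ be the diameter of the remaining graph. Lemma 1 of Wan et al. (2024) gives a polynomial in $P$ of degree $O(\rho^{-1/2}\log n)$ whose entries are all within $1/(2n)$ of $1/n$. These entries are nonzero, so $D=O(\rho^{-1/2}\log n)$.

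The next lemma is a simple form of finite-time consensus (cf. Sundaram and Hadjicostis, 2007).

**Lemma 1.** If each learner $i$ holds an element $a_i$ of a real vector space, then all learners can obtain $\bar a=\frac1n\sum_i a_i$ in $2D$ gossip steps with $P$.

*Proof.* A positive semidefinite stochastic matrix has positive diagonal, so $b_i=(P^D)_{1i}>0$. Start from $a_i/(nb_i)$. After $D$ steps, learner 1 holds $\bar a$, and all other learners reset to zero. After $D$ more steps, learner $i$ holds $b_i\bar a$. ∎

Let $\pi$ be the uniform probability measure on $\mathcal K$ within its affine hull. We use the following consequence of the logarithmic Sobolev inequality and Herbst's argument (Bobkov and Ledoux, 2000; Ledoux, 2001).

**Lemma 2.** Let $V$ be continuous and $\sigma$-strongly convex on $\mathcal K$, and let $\mu\propto e^{-V}\pi$. If $\phi$ is $c$-Lipschitz and $\tilde\phi=\phi-\mathbb E_\mu\phi$, then

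$$\mathbb E_\mu e^{s\tilde\phi}\le e^{s^2c^2/(2\sigma)}\qquad\text{for all }s\in\mathbb R.$$

In particular, $\operatorname{Var}_\mu\phi\le c^2/\sigma$, and $\mu(\tilde\phi>a)\le e^{-\sigma a^2/(2c^2)}$ for $a\ge0$.

## 4 Main Results

We give the algorithm first, then the lower bounds, and then a variant that also controls each individual regret.

### 4.1 An Algorithm with an Additive Network Cost

For all upper bounds we rescale so that $\operatorname{diam}\mathcal K=1$ and $3G=1$. Assumption 3 implies $\alpha\operatorname{diam}\mathcal K\le2G$, so now $\alpha\le1$. The theorems are stated in the original units.

Learner $i$ works with a surrogate $g_{t,i}$. Under full feedback, $g_{t,i}=f_{t,i}$. Under gradient feedback,

$$g_{t,i}(x)=f_{t,i}(x_i(t))+\langle\nabla f_{t,i}(x_i(t)),x-x_i(t)\rangle+\tfrac\alpha2\|x-x_i(t)\|^2,$$

whose constant term will not affect any decision. In both cases $g_{t,i}$ is $1$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, and

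$$g_{t,i}(x)\le f_{t,i}(x)\le g_{t,i}(x)+\tfrac H2\|x-x_i(t)\|^2.\tag{1}$$

Put $\bar g_t=\frac1n\sum_i g_{t,i}$.

Fix an integer $L$ with $2D\le L\le T$, and cut the horizon into blocks of length $L$. The last block may be shorter. Odd and even blocks form two independently run *tracks*. While one track plays, Lemma 1 averages the preceding block of the other.

We describe one track, with blocks $\mathcal T_1,\dots,\mathcal T_M$, where $M\le\lceil T/(2L)\rceil\le T/L$. Define

$$S_k=\sum_{t\in\mathcal T_k}\bar g_t,\qquad F_k(x)=\tfrac{\lambda_1}2\|x\|^2+\sum_{l<k}S_l(x),\qquad\lambda_k=\lambda_1+(k-1)L\alpha.$$

The function $F_k$ is $\lambda_k$-strongly convex, and everyone knows it, up to an additive constant, when block $k$ begins.

Freezing the decision during a block incurs a cost quadratic in $S_k$, which is the source of the multiplicative price. For exponential weights, that cost is proportional to

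$$\operatorname{Var}S_k=\sum_{t\in\mathcal T_k}\operatorname{Var}\bar g_t+2\sum_{t\in\mathcal T_k}\frac1n\sum_{i=1}^n\operatorname{Cov}(\bar g_t,S_{t,i}),\qquad S_{t,i}=\sum_{s\in\mathcal T_k,\,s<t}g_{s,i}.\tag{2}$$

A centralized learner also pays the first sum. The second sum is linear in the functions $S_{t,i}$, and learner $i$ knows $S_{t,i}$ without communicating. Each learner can therefore cancel its own share by tilting the common distribution linearly.

> **Algorithm 1: Locally tilted exponential weights (one track, learner $i$)**
>
> **Input:** $\lambda_1>0$ and, for each block $k$, either the label *plain* or a pair $(\lambda,\ell)$ with $0<\lambda\le\lambda_k$ and $\ell\ge1$.
>
> For $k=1,\dots,M$:
>
> 1. If the block is plain, play $y_k=\arg\min_{\mathcal K}F_k$ throughout it.
> 2. Otherwise the block is *tilted*. Set $\beta=\lambda/(8\ell L^2)$ and $\mu\propto e^{-\beta F_k}\pi$. In round $t\in\mathcal T_k$, put $W=2\beta(S_{t,i}-\mathbb E_\mu S_{t,i})$ and play
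> $$x_i(t)=\frac{\mathbb E_{X\sim\mu}[X\,(1-W(X))_+]}{\mathbb E_{X\sim\mu}[(1-W(X))_+]}.$$
> 3. During the other track's next block, obtain $S_k$ by Lemma 1.

The following lemma shows that taking the positive part has little effect on linearity.

**Lemma 3.** In a tilted block, every convex $1$-Lipschitz function $\phi$ on $\mathcal K$ satisfies

$$\phi(x_i(t))\le\mathbb E_\mu\phi-2\beta\operatorname{Cov}_\mu(\phi,S_{t,i})+\frac{6L}\lambda e^{-\ell/2}.$$

Moreover, $\|x_i(t)-x_j(t)\|\le16L/\lambda$ for all $i,j$.

Let $\mathcal L_k=\frac1n\sum_i\sum_{t\in\mathcal T_k}\bar f_t(x_i(t))$ and $m_k=\min_{\mathcal K}F_k$.

**Lemma 4.** A plain block satisfies $\mathcal L_k\le m_{k+1}-m_k+L^2/(2\lambda_k)$. If blocks $a,\dots,b$ are tilted with the same pair $(\lambda,\ell)$, then for every $\varepsilon\in(0,1]$,

$$\begin{aligned}\sum_{k=a}^b\mathcal L_k\le{}&m_{b+1}-m_a+\frac{8d\ell L^2}{\lambda}\ln\frac1\varepsilon+\varepsilon(\lambda_1+bL)\\&+(b-a+1)\left(\frac L\lambda+\frac{7L^2e^{-\ell/2}}\lambda+\frac{128HL^3}{\lambda^2}\right).\end{aligned}$$

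Thus tilting damps the per-block cost $L^2/\lambda$ by the factor $e^{-\ell/2}$. We use three tunings.

- **(P)** All blocks are plain. Take $\lambda_1=\sqrt{LT}$ if $\alpha=0$, and $\lambda_1=\alpha L$ otherwise.
- **(C)** For $\alpha=0$, all blocks are tilted, with $\ell=2\ln T$ and $\lambda=\lambda_1=\sqrt T+L\sqrt d\ln T+(HL^2T)^{1/3}$.
- **(S)** For $\alpha>0$, take $\lambda_1=\alpha L$ and $J=\lceil2\log_2(1+d+H/\alpha)\rceil$. Blocks $k<2^J$ are plain. For $j\ge J$, blocks $2^j\le k<2^{j+1}$ use $(\lambda,\ell)=(\alpha L2^j,j)$.

**Theorem 1.** Let $T\ge3$ and $2D\le L\le T$, and consider either feedback model under the assumptions of Section 3. For convex losses, the better of tunings (P) and (C) guarantees

$$\bar R_T\lesssim nGR\min\left\{\sqrt{LT},\ \sqrt T+L\sqrt d\ln T+\left(\frac{HRL^2T}{G}\right)^{1/3}\right\}.$$

For $\alpha>0$, tuning (S) guarantees

$$\bar R_T\lesssim\frac{nG^2}\alpha\left[\ln T+L\ln\left(1+\min\left\{\frac TL,\ d+\frac H\alpha\right\}\right)\right].$$

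Both bounds hold for every loss sequence, including adaptively chosen ones.

Taking $L=2D$ gives the upper bounds in Table 1.

**Remark 1.** Under gradient feedback, the gossiped object is the vector $\sum_{t\in\mathcal T_k}(\nabla f_{t,i}(x_i(t))-\alpha x_i(t))$, so messages have the same size as in AD-FTGL. Under full feedback it is a function, and the message size depends on how the losses are represented. In both models the decisions require integration against a log-concave measure. We do not optimize this computation.

### 4.2 Lower Bounds

For an integer $\Delta\ge1$, call the graph *$\Delta$-separated* if its nodes split into halves $V_+,V_-$ of size $n/2$, with subsets $A_\pm\subseteq V_\pm$ of size $n/4$, such that

$$\operatorname{dist}(A_+,V_-)\ge\Delta\qquad\text{and}\qquad\operatorname{dist}(A_-,V_+)\ge\Delta.$$

A cycle with $8\mid n$ is $(n/8)$-separated: take two semicircles and their middle halves. It has $D=n/2$, and its lazy random walk satisfies Assumption 1 with $\rho\asymp n^{-2}$. Paths and square grids with side length divisible by four are also $\Omega(D)$-separated.

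The lower bounds allow arbitrary messages, unlimited computation and shared randomness. They use only the fact that information travels at most one edge per round.

**Theorem 2.** Let the graph be $\Delta$-separated and $T\ge\max\{\Delta,3\}$. In either feedback model, for every algorithm there are a set $\mathcal K\subseteq\mathbb R^d$ and an adversary satisfying the assumptions with $\alpha=0$ such that

$$\mathbb E\bar R_T\gtrsim nGR\min\left\{\sqrt{\Delta T},\ \sqrt T+\Delta\sqrt d+\left(\frac{HR\Delta^2T}G\right)^{1/3}\right\}.$$

**Theorem 3.** In the same setting, let $\alpha>0$ and $G\le3\alpha R$, with $H\ge\alpha$ under gradient feedback. For every algorithm there are a set and an adversary satisfying the assumptions such that

$$\mathbb E\bar R_T\gtrsim\frac{nG^2}\alpha\left[\ln T+\Delta\ln\left(1+\min\left\{\frac T\Delta,\ d+\frac H\alpha\right\}\right)\right].$$

For the terms involving $H$, the adversary sees the current decisions before choosing the losses, as the protocol permits. All other terms hold for an oblivious adversary. Against a deterministic algorithm, a fixed loss sequence suffices in every case.

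When $d\ge T/\Delta$, or under gradient feedback with large $H$, these theorems extend the lower bounds of Wan et al. (2024) from one learner to the average. Our convex bounds also cover their communication-limited setting.

**Corollary 1.** Suppose communication is restricted to $C$ rounds that the algorithm fixes in advance, where $2D\le C\le T$. The convex bound of Theorem 1 is achievable with $L=\lceil2DT/C\rceil$, and Theorem 2 holds with $\Delta$ replaced by $\Delta T/C$ in its bound.

### 4.3 A Variant That Protects Every Learner

A small average regret relies on some learners outperforming the comparator. Theorem 1 alone does not prevent the others from doing much worse than under AD-FTGL. With full feedback, each learner can avoid this by mixing its tilted decision with the decision of tuning (P).

**Theorem 4.** Under full feedback and the conditions of Theorem 1, there is a deterministic algorithm that satisfies the corresponding bound of Theorem 1 and, simultaneously for every $i$,

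$$R_{T,i}\lesssim nGR\sqrt{LT\ln(1+2L)}\quad(\alpha=0),\qquad R_{T,i}\lesssim\frac{nG^2L}\alpha\left(1+\ln\frac TL\right)\quad(\alpha>0).$$

On the cycle with $L=2D$, these individual bounds are $O(n\rho^{-1/4}\sqrt{T\log n})$ and $O(n\rho^{-1/2}\log T)$. They are no worse than those of AD-FTGL.

## 5 Theoretical Analysis

We prove the results in the order in which they were stated.

### 5.1 Proof of Lemma 3

Expectations and $L^2$ norms $\|\cdot\|_\mu$ are taken under $\mu$. Apply Lemma 2 with $\sigma=\beta\lambda$. Since $W$ is centered and $2\beta L$-Lipschitz,

$$\|\tilde\phi\|_\mu\le\frac{\sqrt{8\ell}\,L}\lambda,\qquad\|W\|_\mu^2\le\frac1{2\ell},\qquad\mu(W>a)\le e^{-\ell a^2}\quad(a\ge0).\tag{3}$$

Put $N=(W-1)_+$ and $q=\mathbb EN$. Then $(1-W)_+=1-W+N$ has mean $1+q$, and

$$q^2\le\|N\|_\mu^2=\int_0^\infty2a\,\mu(W>1+a)\,da\le\int_0^\infty2a\,e^{-\ell(1+a^2)}\,da=\frac{e^{-\ell}}\ell.$$

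The decision is the mean of a probability measure on $\mathcal K$, so it is feasible. By the Jensen and Cauchy–Schwarz inequalities,

$$\begin{aligned}\phi(x_i(t))-\mathbb E\phi&\le\frac{-\mathbb E[\tilde\phi W]+\mathbb E[\tilde\phi N]}{1+q}\\&=-\mathbb E[\tilde\phi W]+\frac{q\,\mathbb E[\tilde\phi W]+\mathbb E[\tilde\phi N]}{1+q}\\&\le-\mathbb E[\tilde\phi W]+2\|\tilde\phi\|_\mu\|N\|_\mu.\end{aligned}$$

Here $\mathbb E[\tilde\phi W]=2\beta\operatorname{Cov}(\phi,S_{t,i})$, and the last term is at most $6Le^{-\ell/2}/\lambda$. This proves the first claim.

By (3), $|\mathbb E[\tilde\phi W]|\le2L/\lambda$. Applying the first claim to all unit linear functions gives $\|x_i(t)-\mathbb EX\|\le8L/\lambda$. The second claim follows by the triangle inequality. ∎

### 5.2 Proof of Lemma 4

In a plain block everyone plays $y_k$, so $\mathcal L_k=S_k(y_k)$ by (1). For every $x\in\mathcal K$,

$$F_{k+1}(x)\ge m_k+\frac{\lambda_k}2\|x-y_k\|^2+S_k(y_k)-L\|x-y_k\|\ge m_k+S_k(y_k)-\frac{L^2}{2\lambda_k}.$$

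This proves the first claim.

Now consider a tilted block. Lemma 3 holds for all $\phi$ at once, so it applies to $\bar g_t$ even if the loss was chosen after the decisions. Average over $i$, sum over $t$, and use (1) and (2). Since $\beta\operatorname{Var}_\mu\bar g_t\le1/\lambda$ by Lemma 2, we obtain

$$\mathcal L_k\le\mathbb E_\mu S_k-\beta\operatorname{Var}_\mu S_k+\frac L\lambda+\frac{6L^2e^{-\ell/2}}\lambda+\frac{128HL^3}{\lambda^2}.\tag{4}$$

Define $\Psi(F)=-\beta^{-1}\ln\int e^{-\beta F}d\pi$ and $U=-\beta(S_k-\mathbb E_\mu S_k)$. Then

$$\Psi(F_{k+1})-\Psi(F_k)=\mathbb E_\mu S_k-\beta^{-1}\ln\mathbb E_\mu e^U.$$

We have $e^z\le1+z+z^2$ for $z\le1$, and $e^z\le e^{1+8\ell(z-1)}$ for $z>1$. Both majorants are positive everywhere. Lemma 2 gives $\mathbb E_\mu e^{8\ell U}\le e^{4\ell}$, so

$$\ln\mathbb E_\mu e^U\le\mathbb E_\mu e^U-1\le\beta^2\operatorname{Var}_\mu S_k+e^{1-4\ell}.$$

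Since $8\ell e^{1-4\ell}\le e^{-\ell/2}$ for $\ell\ge1$, it follows that

$$\mathbb E_\mu S_k-\beta\operatorname{Var}_\mu S_k\le\Psi(F_{k+1})-\Psi(F_k)+\frac{L^2e^{-\ell/2}}\lambda.\tag{5}$$

Substitute (5) into (4) and sum over $k=a,\dots,b$. The potential telescopes, and $\Psi(F_a)\ge m_a$.

It remains to bound $\Psi(F_{b+1})$. Let $y$ minimize $F_{b+1}$. The set $(1-\varepsilon)y+\varepsilon\mathcal K$ has $\pi$-measure at least $\varepsilon^d$. The oscillation of $F_{b+1}$ on $\mathcal K$ is at most $\lambda_1+bL$, so by convexity $F_{b+1}\le m_{b+1}+\varepsilon(\lambda_1+bL)$ on this set. Hence

$$\Psi(F_{b+1})\le m_{b+1}+\varepsilon(\lambda_1+bL)+\frac d\beta\ln\frac1\varepsilon,$$

which completes the proof. ∎

### 5.3 Proof of Theorem 1

Fix $u\in\mathcal K$. For one track, let

$$\mathcal R=\sum_k\mathcal L_k-\sum_k\sum_{t\in\mathcal T_k}\bar f_t(u).$$

We have $m_1=0$, and (1) gives $m_{M+1}\le\lambda_1/2+\sum_k\sum_{t\in\mathcal T_k}\bar f_t(u)$. Thus $\mathcal R$ is at most $\lambda_1/2$ plus the error terms in Lemma 4.

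*Tuning (P).* The plain-block bound gives

$$\mathcal R\le\sqrt{LT}\quad(\alpha=0),\qquad\mathcal R\le\frac L\alpha\left(1+\ln\frac TL\right)\quad(\alpha>0).\tag{6}$$

*Tuning (C).* Take $\varepsilon=1/T$ and use $ML\le T$. Then

$$\mathcal R\le\frac\lambda2+\frac{16dL^2\ln^2T}\lambda+\left(\frac\lambda T+1\right)+\frac T\lambda+\frac{7L}\lambda+\frac{128HL^2T}{\lambda^2}\le154\lambda.$$

*Tuning (S).* Here $\lambda_k=\alpha Lk$. The initial term and the plain blocks contribute at most

$$\frac L\alpha\left(1+\ln\min\{T/L,2^J\}\right)\lesssim\frac L\alpha\ln\left(1+\min\{T/L,\ d+H/\alpha\}\right).$$

For $j\ge J$, apply Lemma 4 with $\varepsilon=4^{-j}$ to the blocks with $2^j\le k<2^{j+1}$. Using $\alpha\le1$ and $\max\{d,H/\alpha\}\le2^{j/2}$, their error is at most

$$\frac1\alpha+\frac L\alpha\left(\frac{12dj^2}{2^j}+\frac2{2^j}+7e^{-j/2}+\frac{128H}{\alpha2^j}\right)\le\frac1\alpha+\frac{149L}\alpha\,j^22^{-j/2}.$$

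At most $\log_2T$ values of $j$ occur, and $\sum_jj^22^{-j/2}$ converges. The tilted blocks therefore contribute $O((\ln T+L)/\alpha)$.

Adding the two tracks, multiplying by $n$ and undoing the rescaling proves the theorem. ∎

### 5.4 Proof of Theorems 2 and 3

For Theorem 2, rescale to $G=R=1$. For Theorem 3, work in radius $G/(3\alpha)\le R$ and rescale to $\alpha=R=1$ and $G=3$. It suffices to force each summand separately, capped as in the statement, since the largest is a constant fraction of their sum.

Each instance has $M$ blocks of equal length and a random comparator $u$. In all remaining rounds every learner receives $\frac\alpha2\|x-u\|^2$, which adds nonnegative regret against $u$. Within a block of length $\Delta$, information that first appears in $A_\pm$ cannot affect decisions in $V_\mp$.

**The dimension terms.** Use $M=\min\{d,\lfloor T/\Delta\rfloor\}$ blocks of length $\Delta$. For radii with $\sum_kr_k^2\le1$, let

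$$\mathcal K=\prod_{k\le M}[-r_k,r_k]\times\{0\}^{d-M}.$$

Draw independent uniform signs $\epsilon_k$, and put $u^{<k}=\sum_{l<k}\epsilon_lr_le_l$ and $u=u^{<M+1}$. In block $k$, set

$$f_{t,j}(x)=\tfrac\alpha2\|x-u^{<k}\|^2-\mathbf 1\{j\in A_+\}\,\epsilon_k\langle e_k,x\rangle.$$

These losses are $\alpha$-strongly convex and $\alpha$-smooth, with gradients bounded by $1+2\alpha$. They are therefore admissible in both feedback models. For every $x\in\mathcal K$,

$$\bar f_t(x)-\bar f_t(u)\ge\tfrac14\big(r_k-\epsilon_k\langle e_k,x\rangle\big)-\tfrac\alpha2\sum_{l\ge k}r_l^2.$$

The first term is nonnegative for every learner. For learners in $V_-$, whose decisions are independent of $\epsilon_k$, its mean is $r_k/4$. Hence

$$\frac{\mathbb E\bar R_T}n\ge\Delta\sum_{k=1}^M\left(\frac{r_k}8-\frac\alpha2\sum_{l\ge k}r_l^2\right).$$

For $\alpha=0$, take $r_k=M^{-1/2}$. For $\alpha=1$, take $r_k=1/(16k)$ and use $\sum_{l\ge k}l^{-2}\le2/k$. This gives, respectively,

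$$\frac{\mathbb E\bar R_T}n\ge\frac{\Delta\sqrt M}8\qquad\text{and}\qquad\frac{\mathbb E\bar R_T}n\ge\frac\Delta{256}\ln(1+M).\tag{7}$$

**A one-dimensional construction.** For the remaining terms, take $\mathcal K=[-1,1]$ on the first axis. Use $M$ blocks of length $B\in\{1,\Delta\}$, and fix $p\in(0,1/2]$.

Independently for each block, draw a uniform sign $\zeta_k^+$. Let $\zeta_k^-=\zeta_k^+$ with probability $p$, and $\zeta_k^-=-\zeta_k^+$ otherwise. Then $s_k=(\zeta_k^++\zeta_k^-)/2$ satisfies

$$\mathbb Es_k=0,\qquad\mathbb Es_k^2=\mathbb E[s_k\zeta_k^\pm]=p.$$

Write $\zeta_{k,j}=\zeta_k^\pm$ for $j\in A_\pm$, and $\zeta_{k,j}=0$ elsewhere.

All signs are drawn before play. Below we choose $c_k\in[-1,1]$ and $\gamma_k\in[0,1/4]$ as functions of the signs of earlier blocks, and $u\in[-1,1]$ as a function of all signs. For $h>0$, define the even convex Huber function

$$\psi(z)=\max_{|y|\le1/2}\left(yz-\frac{y^2}{2h}\right).$$

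In block $k$, set

$$f_{t,j}(x)=\tfrac\alpha2(x-c_k)^2-2\gamma_k\zeta_{k,j}\,x+\psi\big(\operatorname{dist}(x,[x_j(t),u])\big),\tag{8}$$

where $[x_j(t),u]$ is the segment between the two points. This loss is $\alpha$-strongly convex, $(\alpha+h)$-smooth and $(1+2\alpha)$-Lipschitz.

We call the last term of (8) the penalty. It vanishes at $u$, and its derivative vanishes at $x_j(t)$. Under gradient feedback, the algorithm therefore runs exactly as if the penalty were absent. In particular, the penalty reveals nothing about $u$.

*Claim.* Under gradient feedback with $B=\Delta$, every round of every block satisfies

$$\mathbb E\left[\frac1n\sum_i\bar f_t(x_i(t))\right]\ge-\frac{p^2}{8h}.\tag{9}$$

To prove this, condition on the algorithm's random seed and the signs of earlier blocks, and abbreviate $x_i=x_i(t)$. Decisions in $V_\pm$ are functions of $\zeta_k^\pm$ alone. The mean decision in $V_\pm$ can thus be written as $\bar x_\pm=a_\pm+\delta_\pm\zeta_k^\pm$. Put $\delta=(\delta_++\delta_-)/2$. The linear part of $\bar f_t$ is $-\gamma_ks_kx$, so its expected contribution is $-\gamma_kp\delta$. The quadratic part is nonnegative.

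The projection of $x_i$ onto $[x_j,u]$ and the projection of $x_j$ onto $[x_i,u]$ both equal the median of $x_i,x_j,u$. Hence, whatever $u$ is,

$$\operatorname{dist}(x_i,[x_j,u])+\operatorname{dist}(x_j,[x_i,u])=|x_i-x_j|.$$

Keeping only pairs in opposite halves and using convexity twice, the penalties contribute at least

$$\frac1{n^2}\sum_{i\in V_+}\sum_{j\in V_-}2\psi\left(\frac{x_i-x_j}2\right)\ge\frac12\psi\left(\frac{\bar x_+-\bar x_-}2\right).$$

With probability $1-p\ge1/2$ the two signs are opposite. On that event the last argument is $(a_+-a_-)/2+\delta\zeta_k^+$, and $\zeta_k^+$ is still uniform. Since $\psi$ is nonnegative, even and convex, the expected penalty is at least $\psi(\delta)/4$. Taking $y=4\gamma_kp$ in the definition of $\psi$ gives

$$\tfrac14\psi(\delta)\ge\gamma_kp\delta-\frac{p^2}{8h},$$

which proves (9).

When $B=1$, we omit the penalty. No learner knows the current signs when it plays, so the left side of (9) is nonnegative under either feedback model.

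**The remaining convex terms.** Take $\gamma_k=1/4$, $c_k=0$, $Z=\sum_ks_k$ and $u=\operatorname{sign}Z$. The comparator's total loss under the $\bar f_t$ is $-B|Z|/4$. If $pM\ge1$, then $\mathbb EZ^2=pM$ and $\mathbb EZ^4\le4(pM)^2$, so Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\sqrt{pM}}2.$$

With $B=1$, $M=T$ and $p=1/2$, this yields $\mathbb E\bar R_T\gtrsim n\sqrt T$.

For the smoothness term, assume $H>0$ and take

$$B=\Delta,\qquad M=\lfloor T/\Delta\rfloor,\qquad h=H,\qquad p=\min\left\{\frac12,\left(\frac{H^2}{4M}\right)^{1/3}\right\}.$$

Then $Mp^2/H\le\sqrt{pM}/2$. If $pM\ge1$, inequality (9) gives

$$\frac{\mathbb E\bar R_T}n\ge\frac\Delta8\left(\sqrt{pM}-\frac{Mp^2}H\right)\ge\frac\Delta{16}\sqrt{pM}.$$

If $pM<1$, the same final bound follows from (7). In both cases,

$$\Delta\sqrt{pM}=\Delta\min\left\{\sqrt{M/2},\ (HM/2)^{1/3}\right\}\gtrsim\min\left\{\sqrt{\Delta T},\ (H\Delta^2T)^{1/3}\right\}.$$

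This proves Theorem 2.

**The remaining strongly convex terms.** Take $p=1/2$, $c_1=0$ and

$$\gamma_k=\tfrac14\mathbf 1\{|c_k|\le\tfrac12\},\qquad c_{k+1}=c_k+\frac{\gamma_ks_k}k,\qquad u=c_{M+1}.$$

Then $|c_k|\le3/4$ always. The sequence is a martingale with $\mathbb Ec_k^2\le\frac1{32}\sum_ll^{-2}\le\frac1{16}$. By Chebyshev's inequality, $\gamma_k=1/4$ with probability at least $3/4$.

Let $Q_k(x)=\sum_{l\le k}\big(\frac12(x-c_l)^2-\gamma_ls_lx\big)$. By induction, $Q_k$ is minimized at $c_{k+1}$, because

$$Q_k(x)=Q_{k-1}(c_k)+\tfrac k2(x-c_k)^2-\gamma_ks_kx.$$

The same identity gives

$$Q_k(c_{k+1})=Q_{k-1}(c_k)-\gamma_ks_kc_k-\frac{\gamma_k^2s_k^2}{2k}.$$

The comparator's expected total loss under the $\bar f_t$ is therefore

$$B\,\mathbb EQ_M(u)\le-\frac{3B}{256}\sum_{k=1}^M\frac1k.$$

With $B=1$ and $M=T$, this yields $\mathbb E\bar R_T\gtrsim n\ln T$.

For the smoothness term we may assume $H\ge5$, since (7) covers smaller values. Take $B=\Delta$, $h=H-1$ and $M=\min\{\lfloor h/4\rfloor,\lfloor T/\Delta\rfloor\}$. By (9), the learners' expected average loss over these blocks is at least $-\Delta M/(32h)\ge-\Delta/128$. Thus

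$$\frac{\mathbb E\bar R_T}n\ge\frac\Delta{256}\sum_{k=1}^M\frac1k\gtrsim\Delta\ln\left(1+\min\{H,\ T/\Delta\}\right).$$

This proves Theorem 3. ∎

### 5.5 Proof of Corollary 1

Algorithm 1 communicates in at most $2D$ rounds of each block after the first. The total is at most $2DT/L\le C$.

For the lower bound, Theorem 2 already covers $C>T/2$. Otherwise, cut the horizon into intervals of length $B=\lfloor\Delta T/(2C)\rfloor$. Since $\Delta\le D\le C$, we have $\Delta T/(4C)\le B\le T/2$.

At most $C/\Delta\le T/(2B)$ intervals contain $\Delta$ or more communication rounds. Hence at least $\lfloor T/(2B)\rfloor$ complete intervals contain fewer. Within each of these, information cannot travel from $A_\pm$ to $V_\mp$.

Use these intervals as the blocks in Section 5.4, with zero losses elsewhere. The convex arguments apply with block length $B$ and $\lfloor T/(2B)\rfloor$ available blocks. The $\sqrt T$ term is unchanged. ∎

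### 5.6 Proof of Theorem 4

We use the normalization of Section 4.1 and treat each track separately. Under full feedback, the decisions of Algorithm 1 depend only on the losses, so they can be computed without being played. Let $x_i(t)$ be the decisions from Theorem 1, and let $y_k$ be those of tuning (P).

Apply Lemma 1 to the whole tuple of losses in a block, so that each $\bar f_t$ is known before the track's next block. Fix a learner $i$, and define

$$\Lambda_k(p)=\sum_{t\in\mathcal T_k}\bar f_t\big((1-p)x_i(t)+py_k\big),\qquad r_k=\frac{\Lambda_k(0)-\Lambda_k(1)}L\in[-1,1].$$

In block $k$, the learner plays $(1-p_k)x_i(t)+p_ky_k$, where $p_k=w_k/(1+w_k)$ and the weights are as follows.

*Convex losses.* Set

$$w_1=\frac1{2L},\qquad w_{k+1}=w_k(1+\eta r_k),\qquad\eta=\min\left\{\frac12,\sqrt{\frac{L\ln(1+2L)}T}\right\}.$$

We have $1+w_{k+1}=(1+w_k)(1+\eta p_kr_k)$, and $z-z^2\le\ln(1+z)\le z$ for $|z|\le1/2$. Therefore

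$$\eta\sum_kp_kr_k\ge\ln\frac{1+w_{M+1}}{1+w_1}\ge\max\left\{-w_1,\ \eta\sum_kr_k-\eta^2M-\ln(1+2L)\right\}.$$

Convexity gives $\Lambda_k(p_k)\le\Lambda_k(0)-Lp_kr_k$. Hence

$$\sum_k\big(\Lambda_k(p_k)-\Lambda_k(0)\big)\le\frac1{2\eta}\le\sqrt T,\qquad\sum_k\big(\Lambda_k(p_k)-\Lambda_k(1)\big)\le\eta T+\frac{L\ln(1+2L)}\eta.$$

If $\eta<1/2$, the second bound equals $2\sqrt{LT\ln(1+2L)}$. If $\eta=1/2$, the trivial bound $T$ is already at most this value.

*Strongly convex losses.* Set $w_1=1$ and $w_{k+1}=w_ke^{\alpha r_k}$. Since $\bar f_t$ is $1$-Lipschitz and $\alpha$-strongly convex, $e^{-\alpha\bar f_t}$ is concave (Hazan et al., 2007). Geometric means preserve concavity, so $e^{-\alpha\Lambda_k(p)/L}$ is concave in $p$. It follows that

$$e^{-\alpha\Lambda_k(p_k)/L}\ge e^{-\alpha\Lambda_k(0)/L}\,\frac{1+w_{k+1}}{1+w_k}.$$

Multiplying over $k$ gives

$$\sum_k\Lambda_k(p_k)\le\min\left\{\sum_k\Lambda_k(0),\ \sum_k\Lambda_k(1)\right\}+\frac{L\ln2}\alpha.$$

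In both cases, the comparison with $\Lambda_k(0)$, averaged over $i$, preserves Theorem 1 up to a constant. The comparison with $\Lambda_k(1)$, combined with (6), gives the individual bounds. ∎

## 6 Conclusion

The multiplicative network factor in D-OCO is unavoidable for the worst learner. For the average learner it can be replaced by an additive cost, governed by the dimension and, under gradient feedback, by the smoothness. We have determined this cost on cycles, paths and grids, and shown that with full feedback it is compatible with nearly optimal individual regret.

Three questions remain open. The first is whether the factor $\log T$ in the term $D\sqrt d\log T$ is needed. The second is whether the full-feedback rate can be achieved with short messages for general nonsmooth losses. The third is whether randomization reduces the smoothness terms against an oblivious adversary.
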